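\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{induction}{Induction}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\sm}{\operatorname{softmax}}

\title{Transformers Provably Teach Themselves\\ Chain-of-Thought Reasoning from Chance Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

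\begin{abstract}
Can a model acquire a reasoning skill by training on its own outputs, when those outputs show no sign of the skill? The prevailing account of label-free training is that it sharpens answers the model already prefers. We prove that a transformer can do more. On the LEGO state-tracking task for an arbitrary finite automaton, we supervise a one-layer transformer on \emph{one-step} problems only. No decoding of this base model solves long problems, and for the group $S_5$ none predicts the final answer noticeably better than guessing. We then train its attention layer by stochastic gradient descent on its own samples from long unlabeled prompts, drawn at any fixed temperature $0<\tau<1$. There is no verifier, filtering or curriculum, and at first almost every pseudo-label is wrong. After polynomially many samples, the model writes the correct chain of thought for every problem of every length that its vocabulary can express. To our knowledge, this is the first proof that self-training gives a transformer a reasoning ability which sharpening cannot extract from it. The signal comes from co-occurrence across unlabeled prompts, which the shared attention parameters turn into a retrieval rule.
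\end{abstract}

\section{Introduction}

Language models are increasingly trained on reasoning traces that they wrote themselves. On algorithmic tasks, repeating this process lets transformers solve problems much longer than those in their labeled data \cite{LCS25}. Since the process needs no annotator, it is important to know what it can teach.

Theory has mostly explained how self-training improves a model that is already partly right. Guarantees for denoising pseudo-labels assume an initial labeler of nontrivial accuracy \cite{KML20,WSCM21,FZCG22}. For language models, Huang, Block, Foster et al.\ \cite{HBF24} describe self-improvement as \emph{sharpening}: probability moves toward the responses that the base model itself scores highest. He et al.\ \cite{HZL26} reach a similar conclusion for reinforcement learning with intrinsic rewards, and argue that its success depends on initial confidence being aligned with correctness.

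For chain-of-thought (CoT) reasoning in transformers, the first optimization guarantee for self-training is due to Huang, Wen, Singh, Chi and Chen \cite{HWS25}, and it is our starting point. They train a one-layer transformer on labeled LEGO problems of lengths one and two. Each round of self-training then doubles the solvable length. In their analysis the labels of length two teach the model where to attend, and the doubling schedule keeps the teacher correct, so that the self-training gradient equals the supervised gradient \cite[Appendix F]{HWS25}. Later work replaces multi-step labels by a verifier of the final answer, and finds that learning then depends on the presence of easy problems \cite{HWC26,RAMC26}. In each of these results, something outside the model tells it whether a multi-step computation is right. We ask whether that is necessary.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
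\textbf{Research Questions}
\begin{enumerate}
\item \emph{Can a transformer that knows only single steps learn to chain them by training on its own outputs?}
\item \emph{Can self-training succeed when the base model has no correct preference to sharpen?}
\end{enumerate}
\end{minipage}}
\end{center}

We answer both questions positively. We use the task and the single softmax head of \cite{HWS25}, without positional encoding, followed by a gated feed-forward network (FFN). Our contributions are as follows.
\begin{enumerate}
\item \textbf{Multi-step reasoning from one-step labels.} For every finite automaton, self-training on unlabeled prompts of a single length produces a model that is correct on all inputs up to the maximal length. This includes state tracking for $S_5$, which is $\mathsf{NC}^1$-complete.
\item \textbf{A separation between self-training and sharpening.} No procedure that post-processes the base model's response distribution can solve the task, even with unlimited computation.
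\item \textbf{Training dynamics under wrong pseudo-labels.} We analyze finite batches, a dense attention matrix and an arbitrary small initialization. The model could become confident by attending to the wrong clause, and we prove that this does not happen.
\end{enumerate}

\subsection{Overview of Theoretical Results}

A LEGO problem of length $N$ gives equations $x_i=g_i(x_{i-1})$ for $1\le i\le N$, together with the value of $x_0$. The names $x_i$ come from a vocabulary of size $d$. A correct trace follows the chain and states the value of each variable. We call the transformer trained on length one the \emph{base model}.

\paragraph{\underline{Result 1:} Self-training learns the whole algorithm.}
In the second stage the model reads an unlabeled prompt of length $L$, samples its first reasoning step, and takes a gradient step toward that sample.

\begin{theorem}[Self-taught CoT, informal]
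Fix any finite automaton and any temperature $0<\tau<1$. For every $L$ between $\log^6d$ and $d^{1/10}$, self-training on $\operatorname{poly}(d)$ unlabeled prompts of length $L$ yields, with high probability, a model that solves every problem of every length $N\le d-1$.
\end{theorem}

\paragraph{\underline{Result 2:} The base model has nothing to sharpen.}
The ability in Result 1 is absent from the base model's responses.

\begin{theorem}[Chance level, informal]
On random problems of length $N$, any decoding of the base model finds the correct trace with probability at most $1/(N-1)!$. For $S_5$ acting on five states, it finds the final answer with probability at most $1/5+e^{-\Omega(N)}$.
\end{theorem}

The two results are compatible because sharpening treats each prompt separately, whereas gradient descent pools many prompts. That unlabeled inputs can carry information is the premise of semi-supervised learning \cite{GB04}, and Qiu et al.\ \cite{QIHF26} develop this view of self-improvement through coherence across contexts. What we show is that ordinary gradient training of a transformer extracts a complete sequential algorithm in this way.

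\section{Background}

\subsection{LEGO for State Tracking}

An \emph{automaton} consists of a finite set $\cY$ of $n\ge2$ states and a finite set $\cG$ of actions, each of which names a map $\cY\to\cY$. The maps need not be invertible. When $\cG$ is a nonsolvable permutation group, such as $S_5$, tracking the state is $\mathsf{NC}^1$-complete \cite{Bar89}. We present the problem in the LEGO format \cite{ZBB22}, with the five-slot encoding of \cite{HWS25}.

\begin{definition}[LEGO problem]
Let $\cX$ be a set of $d$ variable names. A problem of length $N\le d-1$ consists of distinct $x_0,\dots,x_N\in\cX$, actions $g_1,\dots,g_N\in\cG$ and a state $y_0\in\cY$. Put $y_i=g_i(y_{i-1})$. Its \emph{predicate} and \emph{answer} clauses are
\[
Z_{\pred,i}=(x_i,g_i,x_{i-1},\square,\square),\qquad
Z_{\ans,i}=(\square,\square,\square,x_i,y_i),
\]
where $\square$ is a blank. The \emph{prompt} lists the predicates in any order, followed by $Z_{\ans,0}$. The \emph{correct trace} is $Z_{\ans,1},\dots,Z_{\ans,N}$.
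\end{definition}

\subsection{Decoding and Sharpening}

\begin{definition}[Decoder]\label{def:decoder}
The \emph{response table} of a model on a prompt lists its next-clause distribution after every possible sequence of generated answers. A \emph{decoder} is any randomized map from this table to an output.
\end{definition}

Greedy decoding, beam search, majority voting and best-of-$K$ selection by likelihood are decoders. So is the exact maximizer of the sequence likelihood, which is the target of maximum-likelihood sharpening \cite{HBF24}. A decoder cannot parse the prompt and carry out the chaining on the model's behalf.

\section{Problem Formulation}

\subsection{Data Distribution}

\begin{assumption}[Asymptotic regime]
The automaton is fixed, $|\cG|\ge5$, and $d\to\infty$.
\end{assumption}

Any automaton meets the condition $|\cG|\ge 5$ after adding names for the identity map. Our guarantee holds for all test inputs, so it covers those that use only the original actions.

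\begin{definition}[LEGO distribution]
Under $\cD^N$, the variables are drawn uniformly without replacement. Independently, $y_0,g_1,\dots,g_N$ are independent and uniform.
\end{definition}

\begin{definition}[Embedding]
Embed a variable $x$ as $\sqrt d\,e_x\in\R^{\cX}$, an action $g$ as $e_g\in\R^{\cG}$, a state $y$ as $e_y\in\R^{\cY}$, and a blank as zero. Identify a clause with the concatenation of its five slot embeddings.
\end{definition}

The factor $\sqrt d$ gives every coordinate of a non-blank slot a second moment of constant order.

\subsection{Transformer Architecture}

\begin{definition}[Transformer language model]
The model has parameters $Q,U,W$. Given a context of clauses $Z_k$ with last clause $Z_{\rm last}$, the attention layer computes
\[
s_k=Z_{\rm last}^{\top}QZ_k,\qquad (a_k)_k=\sm\big((s_k)_k\big),\qquad h=\sum\nolimits_k a_kZ_k .
\]
The last clause also attends to itself. Write $h^{(j)}$ for slot $j$ of $h$. The FFN returns
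\[
z^{\rm var}=Uh^{(1)}\in\R^{\cX},\qquad z^{\rm st}=W\phi(h)\in\R^{\cY},\qquad
\phi_{g,y}(h)=8\big(h^{(2)}_g-\tfrac14\big)_+\,h^{(5)}_y .
\]
At temperature $\tau$, the variable and the state of the next answer are drawn independently from $\sm(z^{\rm var}/\tau)$ and $\sm(z^{\rm st}/\tau)$. Write $P_Q$ for this distribution at $\tau=1$.
\end{definition}

The hidden units $\phi_{g,y}$ are ReLU-gated linear units \cite{Sha20}, and we give the ReLU derivative zero at its kink. These units are fixed and do not depend on the transition maps.

\paragraph{Comparison with the model of \cite{HWS25}.}
That work trains the hidden layer of its FFN, uses unit-norm embeddings, and restricts $Q$ to the two blocks that compare slot 4 with slots 3 and 4. We train the output layer of the FFN and rescale the variables, and we place no restriction on $Q$. As there and in \cite{HWC26}, the FFN is frozen while attention is trained.

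\subsection{Training Objectives}

The supervised loss is the cross-entropy on one-step problems,
\[
\mathsf{Loss}^1=\E_{\cD^1}\big[-\log P_Q(Z_{\ans,1}\mid\text{prompt})\big].
\]
It is an average over $O(d^2)$ examples.

\begin{definition}[Self-training loss]
Given a prompt, sample one answer clause $\widehat Z$ from the current model at temperature $\tau$. The self-training loss is $\widehat\ell=-\log P_Q(\widehat Z\mid\text{prompt})$, differentiated with $\widehat Z$ held fixed.
\end{definition}

This is pseudo-labeling \cite{Lee13} with sampled labels. Like the objective in \cite{HWS25}, it uses a single step of the trace.

\section{Learning CoT by Self-Training}

\begin{algo}[One-step supervision, then self-training]\label{alg}\leavevmode
\begin{description}
\item[Stage 1: learning one-step reasoning.] Set $Q,U,W$ to zero. Run $T_1$ steps of gradient descent on $\mathsf{Loss}^1$ over $(U,W)$, with step size $1$. The result is the base model.
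\item[Stage 2: self-training.] Start from $Q=Q^{(0)}$ and repeat $T_2$ times. Draw $B$ fresh prompts from $\cD^L$ and sample one pseudo-label for each. Take a gradient step over $Q$ on their average self-training loss, with step size $d^{-2}$.
\end{description}
\end{algo}

\begin{theorem}\label{thm:main}
Fix an automaton, a temperature $\tau\in(0,1)$ and a constant $A\ge2$. Let $d$ be sufficiently large and $\log^6d\le L\le d^{1/10}$. Let $Q^{(0)}$ be any matrix whose entries have magnitude at most $1/(dL^3)$, for example zero. Run Algorithm~\ref{alg} with
\[
T_1=\lceil d^A\rceil,\qquad
T_2=\Big\lceil\frac{d^2\log^2d}{L\delta}\Big\rceil,\qquad
B=\Big\lceil\frac{d^9}{\delta^2}\Big\rceil,\qquad\text{where }\delta=T_1^{-9/8}.
\]
With probability at least $1-e^{-\sqrt d}$, the final model has the following properties simultaneously for every problem of every length $N\le d-1$.
\begin{enumerate}
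\item \textbf{Correct reasoning at all lengths.} Greedy decoding generates the correct trace. Sampling at any temperature in $(0,1]$ generates the entire correct trace with probability at least $1-d^{1-A}$.
\item \textbf{Attention concentration.} After a correct prefix ending in $Z_{\ans,\ell}$, with $\ell<N$, the weights on $Z_{\pred,\ell+1}$ and $Z_{\ans,\ell}$ are $5/8+O(1/\log d)$ and $3/8+O(1/\log d)$. All other clauses together receive $O(1/\log^2d)$.
\end{enumerate}
\end{theorem}

\paragraph{Significance of the result.}
The length $d-1$ is the largest possible, since the variables are distinct. The recursive scheme of \cite{HWS25} reaches this length using labels of length two and $\Theta(\log d)$ rounds of correct pseudo-labels. Theorem~\ref{thm:main} needs neither. Its initial pseudo-labels are correct with probability $(1+o(1))/(dn)$, which is the accuracy of a uniformly random clause (Lemma~\ref{lem:21}). No training context contains more than one answer clause, yet the model learns to ignore its earlier answers during long rollouts.

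\paragraph{The initial preference may be wrong.}
Let the diagonal of the $(4,3)$ block of $Q^{(0)}$ equal $-1/(dL^3)$, and let all other entries vanish. The correct predicate then has the \emph{lowest} score. Greedy decoding fails on every problem of length at least two, and it still fails if $Q^{(0)}$ is multiplied by any positive number. The theorem covers this initialization, so self-training reverses the model's preference.

\paragraph{The temperature condition cannot be extended to $\tau=1$.}
At $\tau=1$ the expected gradient on every prompt is zero. By Lemma~\ref{lem:update}, with high probability all attention scores then remain $o(1)$ throughout the run.

\section{Limits of Sharpening the Base Model}

The next theorem holds for every FFN, so it does not depend on our choice of hidden units.

\begin{theorem}\label{thm:base}
Consider a model with $Q=0$ and an arbitrary FFN, a problem drawn from $\cD^N$, and any decoder.
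\begin{enumerate}
\item The decoder outputs the correct trace with probability at most $1/(N-1)!$.
\item Suppose $\cG$ is a group acting on $\cY$ whose commutator subgroup is transitive, as holds for $S_n$ with $n\ge3$. Then the decoder outputs $y_N$ with probability at most $1/n+Ce^{-cN}$, where $c,C>0$ depend only on $\cG$.
\end{enumerate}
\end{theorem}

At the length $L$ used in Stage 2, even a perfect verifier would thus almost never find a correct trace among polynomially many samples of the base model. For $S_5$, ideal maximum-likelihood sharpening has final-answer accuracy at most $1/5+o(1)$. Self-training from the same model has accuracy $1$ under greedy decoding.

\section{Proof Overview}

Stage 1 is softmax regression on orthogonal inputs. It teaches the variable head to copy the left-hand variable of the attended predicates, and the state head to apply an attended action to an attended state. The difficulty lies in Stage 2.

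As in \cite{HWS25}, retrieval is governed by two scores for each variable $x$. The score $p_x$ attracts the predicate whose right-hand variable is $x$. The score $r_x$ attracts the answer about $x$. Both must become large while their difference stays bounded. Gradient steps on one-step problems cannot achieve this, whatever the labels: those prompts have only two clauses, so shift invariance of the softmax conserves $p_x+r_x$.

\subsection{Learning the Attention Layer}

\begin{itemize}
\item \textbf{Stage 2.1: Discovery.} Under uniform attention, the variable head slightly favors the $L$ variables defined in the prompt, all equally. Sampling at $\tau<1$ exaggerates this preference. Training therefore raises the scores of all predicates equally, at the expense of the answer clause. The parameters behind these scores are shared unequally, however. Every prompt starting at $x$ contains a predicate with right-hand variable $x$, whereas another given name appears with probability about $L/d$. So $p_x$ grows, although the labels do not prefer the correct predicate. Meanwhile $r_x$ falls, and we show that it falls by at most $\log L+O(1)$.

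\item \textbf{Stage 2.2: Recovery and balance.} Once $p_x\ge2$, both heads increase $p_x+r_x$. As attention on the correct predicate grows, the gate of its action opens. The state pseudo-labels become informative, and they restore attention to the answer clause. We construct an invariant region for $(p_x,r_x)$ in which neither clause can crowd out the other.

\item \textbf{Stage 2.3: Concentration.} The two weights settle near $(5/8,3/8)$, which maximizes the margin of the state head. The quantity $e^{(p_x+r_x)/2}$ then grows at least linearly in time and passes $d$.
\end{itemize}

\subsection{Ruling Out Collapse}

A dense $Q$ offers wrong ways to become confident, such as always attending to a favorite action. These directions move slowly. Each entry other than $p_x,r_x$ changes by at most $O(1/d)$ times the accumulated size of the score gradients. Training lasts far longer than $d$ units of time, so we need a good bound on this accumulated size. In Stage 2.2 we charge it to the growth of $p_x+r_x$. The charging is delicate when a gate is about to open, and there we compare each prompt with one containing an extra copy of the correct action. In Stage 2.3 the gradients are uniformly small.

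\section{Conclusions and Discussions}

We have proved that a transformer which knows single transitions can teach itself to chain them, starting from chance. Theorem~\ref{thm:base} shows that the improvement cannot be explained by sharpening the response distribution of each prompt. The missing information is in the distribution of the prompts, and parameter sharing makes it available.

\paragraph{Naming the next variable matters.}
At the start of Stage 2 the state head has zero gradient, except on a superpolynomially small fraction of prompts. Discovery is driven by the token that names the next variable. This suggests that the format of a reasoning trace can affect whether self-training gets started.

\paragraph{Limitations.}
The result is asymptotic, its polynomial bounds are large, and we report no experiments. The proof uses the fixed gates, the frozen FFN and the scaling of the variable embeddings. It also uses the restriction of the loss to the first generated clause. We do not know whether training on entire self-generated traces succeeds from chance, since wrong answers then enter the context as well as the labels.

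\begin{thebibliography}{RAMC26}

\bibitem[Bar89]{Bar89} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences}, 38(1):150--164, 1989.

\bibitem[FZCG22]{FZCG22} S.~Frei, D.~Zou, Z.~Chen, and Q.~Gu. Self-training converts weak learners to strong learners in mixture models. \emph{AISTATS}, 2022.

\bibitem[GB04]{GB04} Y.~Grandvalet and Y.~Bengio. Semi-supervised learning by entropy minimization. \emph{NeurIPS}, 2004.

\bibitem[HBF+24]{HBF24} A.~Huang, A.~Block, D.~J. Foster, D.~Rohatgi, C.~Zhang, M.~Simchowitz, J.~T. Ash, and A.~Krishnamurthy. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951, 2024.

\bibitem[HWC+26]{HWC26} Y.~Huang, Z.~Wen, Y.~Chi, Y.~Wei, A.~Singh, Y.~Liang, and Y.~Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.

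\bibitem[HWS+25]{HWS25} Y.~Huang, Z.~Wen, A.~Singh, Y.~Chi, and Y.~Chen. Transformers provably learn chain-of-thought reasoning with length generalization. \emph{NeurIPS}, 2025. arXiv:2511.07378.

\bibitem[HZL+26]{HZL26} B.~He, Y.~Zuo, Z.~Liu, S.~Zhao, et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.

\bibitem[KML20]{KML20} A.~Kumar, T.~Ma, and P.~Liang. Understanding self-training for gradual domain adaptation. \emph{ICML}, 2020.

\bibitem[LCS+25]{LCS25} N.~Lee, Z.~Cai, A.~Schwarzschild, K.~Lee, and D.~Papailiopoulos. Self-improving transformers overcome easy-to-hard and length generalization challenges. arXiv:2502.01612, 2025.

\bibitem[Lee13]{Lee13} D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. \emph{ICML Workshop on Challenges in Representation Learning}, 2013.

\bibitem[QIHF26]{QIHF26} T.~Qiu, A.~H. Ismail, Z.~He, and S.~Feng. Self-improvement as coherence optimization: A theoretical account. arXiv:2601.13566, 2026.

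\bibitem[RAMC26]{RAMC26} Y.~Ran-Milo, Y.~Alexander, S.~Mendel, and N.~Cohen. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158, 2026.

\bibitem[Sha20]{Sha20} N.~Shazeer. GLU variants improve transformer. arXiv:2002.05202, 2020.

\bibitem[WSCM21]{WSCM21} C.~Wei, K.~Shen, Y.~Chen, and T.~Ma. Theoretical analysis of self-training with deep networks on unlabeled data. \emph{ICLR}, 2021.

\bibitem[ZBB+22]{ZBB22} Y.~Zhang, A.~Backurs, S.~Bubeck, R.~Eldan, S.~Gunasekar, and T.~Wagner. Unveiling transformers with LEGO: A synthetic reasoning task. arXiv:2206.04301, 2022.

\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE\bf Appendix: Complete Proofs\end{center}

Throughout, $d$ is sufficiently large. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the automaton, $\tau$ and $A$. We write $\pm\xi$ for a quantity of magnitude at most $\xi$. Set
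\[
\kappa=1/\tau>1,\qquad \sigma=1/\log d .
\]

\section{Learning One-Step Reasoning}

\begin{lemma}\label{lem:ffn}
After Stage 1, the logits are, up to a common shift within each head,
\begin{equation}\label{eq:logits}
z^{\rm var}_x=\beta\,h^{(1)}_x/\sqrt d,\qquad
z^{\rm st}_j=\gamma\sum_{(g,y):\,g(y)=j}\phi_{g,y}(h),
\end{equation}
where $e^{\beta/2}\asymp dT_1$ and $e^\gamma\asymp T_1$. In particular, $\beta,\gamma\asymp\log d$ and
\begin{equation}\label{eq:scales}
e^{-9\gamma/8}\asymp\delta\le d^{-9/4},\qquad
de^{-\beta/2}\gtrsim\delta,\qquad
de^{-5\beta/8}\lesssim\delta d^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
On a one-step problem both clauses have weight $1/2$. Hence $h^{(1)}=\frac{\sqrt d}{2}e_{x_1}$ and $\phi(h)=e_{(g_1,y_0)}$. Each head is a softmax regression with $D$ classes on $K$ equally likely orthogonal inputs of norm $\rho$, and the input determines the label. Here $(D,K,\rho^2)=(d,d,d/4)$ for the variable head and $(n,n|\cG|,1)$ for the state head.

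If $z=\mu(e_j-\1/D)$, then $e_j-\sm(z)=\frac{D}{e^\mu+D-1}(e_j-\1/D)$. By induction, after $i$ steps every input with label $j$ has logits $\mu_i(e_j-\1/D)$, where
\[
\mu_0=0,\qquad \mu_{i+1}=\mu_i+\frac{\rho^2}{K}\cdot\frac{D}{e^{\mu_i}+D-1}.
\]
Each increment is at most $\rho^2/K\le1$, and $\rho^2/K\asymp1$. By the mean value theorem, each step raises $e^\mu+(D-1)\mu$ by $\Theta(D)$. Thus $\mu_{T_1}=O(\log d)$, and then $e^{\mu_{T_1}}\asymp DT_1$.

Take $\beta=2\mu_{T_1}$ for the variable head and $\gamma=\mu_{T_1}$ for the state head. Linearity gives \eqref{eq:logits}. The bounds \eqref{eq:scales} follow from $\delta=T_1^{-9/8}$ and $T_1\ge d^2$.
\end{proof}

\section{Learning the Attention Layer by Self-Training}

\subsection{Gradient Computations}

\paragraph{Time.}
Each step of Stage 2 lasts $\eta=1/d$ units of time, and a superscript $+$ denotes the value after one step. The final time and the error tolerance are
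\[
T=\eta T_2\asymp\frac{d\log^2d}{L\delta},\qquad \xi=\delta d^{-3}.
\]
Note that $T\xi=o(L^{-3})$.

\paragraph{Scores.}
A coordinate $\alpha$ of the embedding is a pair (slot, token). Let $\rho_\alpha=\sqrt d$ if the token is a variable, and $\rho_\alpha=1$ otherwise. Define
\[
w_{\alpha\alpha'}=\rho_\alpha\rho_{\alpha'}Q_{\alpha\alpha'},\qquad
p_x=w_{(4,x),(3,x)},\qquad r_x=w_{(4,x),(4,x)}.
\]
Every attention score is a sum of at most six entries of $w$. Initially all entries have magnitude at most $L^{-3}$. Call the entries other than the $p_x$ and $r_x$ \emph{non-target}, and let $\zeta$ be six times their largest magnitude.

In a training prompt, write $Z_0=Z_{\ans,0}$ and $Z_i=Z_{\pred,i}$. Then
\[
s_0=r_{x_0}\pm\zeta,\qquad s_1=p_{x_0}\pm\zeta,\qquad s_i=\pm\zeta\quad(2\le i\le L).
\]
Abbreviate $a=a_1$, $b=a_0$ and $\epsilon=\sum_{i\ge2}a_i=1-a-b$. By \eqref{eq:logits}, the variable $x_i$ has logit $\beta a_i$ for $i\ge1$, and all other variables have logit zero.

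\paragraph{Score gradients.}
Regard the logits as functions of $a_0,\dots,a_L$, and put $\widehat f_k=-\partial\widehat\ell/\partial a_k$. Then
\begin{equation}\label{eq:chain}
\widehat c_k:=-\frac{\partial\widehat\ell}{\partial s_k}=a_k\Big(\widehat f_k-\sum_{i=0}^La_i\widehat f_i\Big).
\end{equation}
Every logit in \eqref{eq:logits} has partial derivatives $O(\log d)$, so $\sum_k|\widehat c_k|\lesssim\log d$. Let $c_k$ be the expectation of $\widehat c_k$ over the pseudo-label, given the prompt. Note that $\sum_kc_k=0$. For a head with logits $z$, the expected negative gradient with respect to $z$ is
\[
\Delta(z)=\sm(\kappa z)-\sm(z).
\]

\paragraph{Probabilistic events.}
Call a prompt \emph{regular} if each action occurs at most $0.22(L-1)$ times among $g_2,\dots,g_L$. Call it \emph{typical} if the same holds with $0.21$. Since $|\cG|\ge5$, Hoeffding's inequality shows that a prompt is typical except with probability $Ce^{-cL}$. This is smaller than any inverse polynomial in $d$.

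Let $\E_x$ denote expectation over $\cD^L$ conditional on $x_0=x$ and on regularity. Define
\[
\Gamma_{x,k}=\max_{x_1,\dots,x_L,y_0}\ \E_{g_1,\dots,g_L}\big[|c_k|\,\1\{\text{typical}\}\big],\qquad
\Gamma_x=\sum_{k=0}^L\Gamma_{x,k},
\]
where the prompts have $x_0=x$.

\begin{lemma}[Updates]\label{lem:update}
With probability at least $1-e^{-\sqrt d}$, the following hold throughout Stage 2, for all $x$:
\begin{gather}
p_x^+-p_x=\eta(\E_xc_1\pm\xi),\qquad r_x^+-r_x=\eta(\E_xc_0\pm\xi),\label{eq:update}\\
\zeta(t)\le7L^{-3}+\frac Cd\max_x\sum_{t'<t}\eta\,\Gamma_x(t').\label{eq:slow}
\end{gather}
The sum is over the steps before time $t$. The lemma also holds for $\tau=1$.
\end{lemma}

\begin{proof}
The step size is $\eta/d$. Hence $(w^+_{\alpha\alpha'}-w_{\alpha\alpha'})/\eta$ is the batch average of
\begin{equation}\label{eq:sample}
\frac{\rho_\alpha^2\rho_{\alpha'}^2}{d}\sum_{k=0}^L\widehat c_k\,\1\{\alpha\in Z_0,\ \alpha'\in Z_k\}.
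\end{equation}
This quantity is $O(d\log d)$. Given the past, Hoeffding's inequality puts the average within $\xi/2$ of its mean, except with probability
\[
2\exp\big(-cB\xi^2/(d\log d)^2\big)\le2\exp(-cd/\log^2d).
\]
Take a union bound over the polynomially many entries and steps. Conditioning on regularity, or discarding atypical prompts, changes the mean by less than $\xi/2$.

The name $x_0$ occurs only in slot 4 of $Z_0$ and in slot 3 of $Z_1$. Since $\Pr(x_0=x)=1/d$, we obtain \eqref{eq:update}.

Now fix a non-target entry, and let $j\in\{0,1,2\}$ be the number of variable tokens among $\alpha,\alpha'$. Thus $\rho_\alpha^2\rho_{\alpha'}^2=d^j$. For each $k$, the event in \eqref{eq:sample} is either impossible or prescribes the names of $j$ distinct variables of the problem. Those names occur with probability at most $2d^{-j}$, independently of the actions. Conditional on them, $x_0$ either equals a name $x^*$ determined by the entry, or takes each value with probability at most $2/d$. Therefore
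\[
|w^+_{\alpha\alpha'}-w_{\alpha\alpha'}|\le\frac{2\eta}{d}\Big(\Gamma_{x^*}+\frac2d\sum_x\Gamma_x\Big)+\eta\xi,
\]
with $x^*$ arbitrary if $j=0$. Summing over time and using $T\xi=o(L^{-3})$ gives \eqref{eq:slow}.
\end{proof}

We work on the event of Lemma~\ref{lem:update} from now on. In particular, one step changes each $p_x$ and $r_x$ by $O(\log d/d)$.

\subsection{Bounds for the Two Heads}

\begin{lemma}[Lowering the temperature]\label{lem:temp}
Let $D\ge2$ and $z\in[0,\infty)^D$, with $z_1=\max_jz_j>0$. Write $\pi=\sm(z)$ and $\Delta=\Delta(z)$.
\begin{enumerate}
\item[(a)] We have $\Delta_1\ge0$ and $\sum_jz_j\Delta_j\ge0$. For every $j$, $|\Delta_j|\le1-\pi_1$ and $\Delta_j\le(z_j/z_1)\Delta_1$.
\item[(b)] If $z_2,\dots,z_D\le1$ and at least half of these vanish, then
\[
\Delta_1\asymp\psi_D(z_1),\qquad
\psi_D(v):=\frac{\min(1,v)}{(1+e^v/D)(1+De^{-\kappa v})}.
\]
\end{enumerate}
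\end{lemma}

\begin{proof}
(a) We have $\Delta_j=\pi_j(q(z_j)-1)$, where
\[
q(v)=e^{(\kappa-1)v}\,\frac{\sum_ie^{z_i}}{\sum_ie^{\kappa z_i}}.
\]
The function $q$ is increasing and convex, $q(0)\le1$, and $\sum_j\pi_jq(z_j)=1$. Hence $q(z_1)\ge1$, so $\Delta_1\ge0$. The sum $\sum_jz_j\Delta_j$ is the covariance of $z_j$ and $q(z_j)$ under $\pi$, which is nonnegative. Both softmax distributions give mass at most $1-\pi_1$ to $\{2,\dots,D\}$, so $|\Delta_j|\le1-\pi_1$. Finally, convexity gives $q(z_j)-1\le(z_j/z_1)(q(z_1)-1)$. Multiply by $\pi_j$ and use $\pi_j\le\pi_1$.

(b) For $s\in\{1,\kappa\}$, let $R_s=\sum_{j\ge2}e^{s(z_j-z_1)}\asymp De^{-sz_1}$. Then
\[
\Delta_1=\frac{R_1-R_\kappa}{(1+R_1)(1+R_\kappa)},\qquad
R_1-R_\kappa=\sum_{j\ge2}e^{z_j-z_1}\big(1-e^{-(\kappa-1)(z_1-z_j)}\big).
\]
Each bracket in the last sum lies between $0$ and $C\min(1,z_1)$. It is at least $c\min(1,z_1)$ when $z_j=0$. Thus $R_1-R_\kappa\asymp R_1\min(1,z_1)$, which proves the claim.
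\end{proof}

Split $c_k=V_k+S_k$ into the contributions of the variable head and the state head. By \eqref{eq:chain},
\begin{equation}\label{eq:V}
V_k=a_k(f_k-\bar f),\qquad f_0=0,\qquad f_i=\beta\Delta_{x_i}(z^{\rm var})\ \ (i\ge1),\qquad \bar f=\sum_ka_kf_k .
\end{equation}
Put $X=f_1$, and let $\pi_{x_1}$ be the probability of $x_1$ under $\sm(z^{\rm var})$.

\begin{lemma}[Variable head]\label{lem:var}
Suppose $b\le a$ and $a_i\le a/6$ for all $i\ge2$. Then $0\le X\le\beta(1-\pi_{x_1})$, and
\[
V_0\le0,\qquad V_1\le aX,\qquad V_0+V_1\ge\tfrac23\epsilon aX,\qquad
|V_k|\le2\min\{X,\ a_k\beta(1-\pi_{x_1})\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:temp}(a) gives $X\ge0$, $\bar f\ge0$, $|f_k|\le\beta(1-\pi_{x_1})$, and $f_i\le X/6$ for $i\ge2$. The bounds on $V_0$ and $V_1$ and the second bound on $|V_k|$ follow. Next,
\[
V_0+V_1=aX-(a+b)\bar f=\epsilon aX-(a+b)\sum_{i\ge2}a_if_i\ge\epsilon aX-2a\cdot\frac{\epsilon X}{6}.
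\]
Finally, $V_k\le a_kX$ for all $k$ and $\sum_kV_k=0$, so $\sum_k|V_k|\le2X$.
\end{proof}

For the state head, define
\[
H=h^{(2)}_{g_1},\qquad u=(H-\tfrac14)_+,\qquad M=8\gamma ub,\qquad Y=8\gamma\,\Delta_{y_1}(z^{\rm st}).
\]

\begin{lemma}[State head]\label{lem:state}
Suppose the prompt is regular and $\zeta\le\sigma^2$. Then $a\le H\le a+0.23\epsilon$ and $0\le M\le9\gamma/8$. Moreover, $Y\asymp\gamma\min(1,M)e^{-M}$, and
\[
|S_k|\le a_kY,\qquad S_1=Yab\,(\tfrac54-2H),\qquad S_0+S_1\ge\epsilon bY/50.
\]
If also $a\le5b/3$, then $S_1-S_0\ge\epsilon bY/50$.
\end{lemma}

\begin{proof}
Each action receives a fraction at most $0.22e^{2\zeta}\le0.23$ of the mass $\epsilon$. Thus $H=a+\epsilon\nu$ with $0\le\nu\le0.23$, and $h^{(2)}_g<1/4$ for all $g\ne g_1$. The only state in the context is $y_0$. So $y_1$ has logit $M$, while all other state logits and their derivatives vanish. Since $b\le1-H$, we have $ub\le(3/8)^2$ and $M\le9\gamma/8$.

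If $u=0$, then $\Delta(z^{\rm st})=0$ and the remaining claims are trivial. Assume $u>0$. Lemma~\ref{lem:temp}(b) with $D=n$ gives the estimate of $Y$. The expected negative derivative of the state loss is $Yu$ with respect to $a_0$, and $Yb\,\1\{g_i=g_1\}$ with respect to $a_i$ for $i\ge1$. These numbers lie in $[0,Y]$, and their attention-weighted mean is $Yb(u+H)$. By \eqref{eq:chain}, $|S_k|\le a_kY$ and
\[
S_1=Yab(1-u-H),\qquad S_0=Yb\big(u-b(u+H)\big).
\]
Substituting $u=H-1/4$ gives the formula for $S_1$. Using $H=a+\epsilon\nu$, we also get
\[
S_0+S_1=Yb\epsilon(u+H-\nu),\qquad
S_1-S_0=Yb\big(\tfrac14-\epsilon\nu-(a-b)(u+H)\big).
\]
Here $u+H-\nu\ge1/4-0.23=1/50$. If $a\le5b/3$, then $a-b\le(1-\epsilon)/4$ and $H\le5/8$, so $0<u+H\le1$. The last bracket is then at least $\epsilon(1/4-\nu)\ge\epsilon/50$.
\end{proof}

\subsection{Induction Hypothesis}

Let $t_*=L^4/\delta$. Since $L\le d^{1/10}$, we have $t_*\le T/2$.

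\begin{induction}\label{ind:slow}
We have $\zeta(t)\le L^{-2}$ for $t\le t_*$, and $\zeta(t)\le\sigma^2$ for $t\le T$.
\end{induction}

In the next three subsections we assume these bounds up to the current time. Each conclusion then holds through the following step. Lemma~\ref{lem:close} closes the induction. Fix a variable $x$, and drop it from the notation $p_x,r_x,\Gamma_x$. All prompts considered are regular and have $x_0=x$.

\subsection{Stage 2.1: Discovery}

Let $t_1$ be the first time at which $p\ge2$.

\begin{lemma}\label{lem:21}
We have $t_1\lesssim L^3d$, so $t_1\le t_*/2$. At time $t_1$,
\[
2\le p\le3,\qquad c/L\le e^r\le e,\qquad \sum_{t<t_1}\eta\Gamma(t)\lesssim L^2 .
\]
Before $t_1$, a pseudo-label is correct with probability $(1+o(1))/(dn)$.
\end{lemma}

\begin{proof}
We show that the region $-L^{-3}\le p<2$, $1/d\le e^r\le e$ is not left before $t_1$. In this region, $a_i\asymp1/L$ for $i\ge1$ and $b\asymp e^r/L$. Hence $H<1/4$, the state prediction is uniform, and $c_k=V_k$. All variable logits are $O(\beta/L)=o(1)$, which gives the claim about pseudo-labels.

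\emph{Gradient estimates.} The variable logits sum to at most $\beta$. Hence $E_s:=\sum_{x'}\exp(sz^{\rm var}_{x'})=d+O(\beta)$ for $s\in\{1,\kappa\}$. For $i\ge1$ we have $f_i=F(a_i)$, where
\[
F(v)=\beta\big(e^{\kappa\beta v}/E_\kappa-e^{\beta v}/E_1\big).
\]
Put $\chi=(\kappa-1)\beta^2/d$. Then $F(0)=O(\chi/d)$, and $F'(v)=(1+o(1))\chi$ uniformly for $0\le v\le C/L$. Therefore
\[
f_i\asymp\chi/L,\qquad f_1-f_i=(1+o(1))\chi(a-a_i).
\]
For $i\ge2$, the bound $\zeta\le L^{-2}$ gives $a-a_i\ge a_i(p-2\zeta)\ge a_i(p_+-3L^{-2})$, where $p_+=\max(p,0)$. Substituting in \eqref{eq:V},
\begin{align}
-c_0&=b\bar f\asymp\chi e^r/L^2,\label{eq:c0}\\
c_1&=a\Big(bf_1+\sum_{i\ge2}a_i(f_1-f_i)\Big)\ge\frac{\chi}{L^2}\Big(\frac{c\,e^r}{L}+c\,p_+-\frac{C}{L^2}\Big).\label{eq:c1}
\end{align}
Also $|c_k|\lesssim\chi/L^2$ for every $k$, so $\Gamma\lesssim\chi/L$.

\emph{Dynamics.} By \eqref{eq:update} and \eqref{eq:c0}, $r\le L^{-3}+T\xi\le1$. In one step $e^{-r}$ increases by at most $C\eta(\chi/L^2+\xi e^{-r})\lesssim\eta\chi/L^2$. Hence
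\begin{equation}\label{eq:rfall}
e^{-r(t)}\le2+C\chi t/L^2 .
\end{equation}
For $t\le L^2/\chi$ this gives $e^r\gtrsim1$, and so $c_1\gtrsim\chi/L^3$ by \eqref{eq:c1}. Since $\xi=o(\chi/L^3)$, the score $p$ increases at rate at least $c\chi/L^3$. At the end of this interval $p\gtrsim1/L$. From then on, the term $p_+$ in \eqref{eq:c1} maintains a rate of at least $c\chi/L^3$. Thus $t_1\lesssim L^3/\chi\lesssim L^3d$.

By \eqref{eq:rfall}, $e^{-r}\lesssim L$ up to time $t_1$, so the region is indeed not left earlier. Finally, $\sum_{t<t_1}\eta\Gamma\lesssim t_1\chi/L\lesssim L^2$.
\end{proof}

\subsection{Stage 2.2: Recovery and Balance}

Define
\[
m=\frac{p+r}{2},\qquad \Lambda=e^p+e^r+L-1,\qquad
\bar a=\frac{e^p}{\Lambda},\quad \bar b=\frac{e^r}{\Lambda},\quad \bar\epsilon=\frac{L-1}{\Lambda}.
\]
The actual weights $a$, $b$ and $a_i$ for $i\ge2$ are within a factor $e^{2\zeta}$ of $\bar a$, $\bar b$ and $1/\Lambda$. The following hypothesis serves both this stage and the next.

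\begin{induction}\label{ind:region}
For $t_1\le t\le T$:
\[
\text{(a) } p\ge2,\quad
\text{(b) } p-r\ge\log\tfrac53-2\sigma,\quad
\text{(c) } \bar a\le\tfrac58+2\sigma,\quad
\text{(d) } m\ge m(t_1),\quad
\text{(e) } e^m\le d^2 .
\]
\end{induction}

It holds at $t_1$ by Lemma~\ref{lem:21}. For each prompt put $G=\epsilon(aX+bY)$.

\begin{lemma}[Progress]\label{lem:progress}
If Induction~\ref{ind:region} holds at the current time, then
\begin{equation}\label{eq:weights}
\Lambda\asymp\max(L,e^m),\qquad
\bar\epsilon\asymp\min(1,Le^{-m}),\qquad
\bar b\gtrsim\min(1,e^{2m}/L^2)\gtrsim L^{-3}.
\end{equation}
Moreover, $X\asymp\beta\psi_d(\beta a)$, and $Y\gtrsim\delta$ whenever $a>1/2$. Finally,
\begin{equation}\label{eq:progress}
c_0+c_1\ge\frac{G}{50}\gtrsim\delta\bar\epsilon\bar b,\qquad
\xi=o(\delta\bar\epsilon\bar b^2),\qquad
m^+-m\gtrsim\eta\,\E_xG .
\end{equation}
\end{lemma}

\begin{proof}
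By (b) and (c), $e^r\le e^m\le e^p\le2(e^r+L)$. This gives the estimates of $\Lambda$ and $\bar\epsilon$. Also $\bar b\ge\bar a\bar b=e^{2m}/\Lambda^2$, and $e^{2m}\gtrsim1/L$ by (d) and Lemma~\ref{lem:21}. This proves \eqref{eq:weights}.

By (a) and (b), $a_i\le e^{-2+2\zeta}a\le a/6$ for $i\ge2$, and $b\le a$. Lemmas~\ref{lem:var} and \ref{lem:state} therefore give $c_0+c_1\ge G/50$. Since $\beta a_i\le1$ for $i\ge2$, Lemma~\ref{lem:temp}(b) gives the estimate of $X$.

To bound $G$ from below, first suppose $a\le1/2$. As $a$ is the largest weight, $v=\beta a$ lies in $[1/L,\beta/2]$. If $e^v\le d$, then $\psi_d(v)\gtrsim1/(Ld)\ge\delta$. Otherwise $\psi_d(v)\ge de^{-v}/4\gtrsim\delta$ by \eqref{eq:scales}. Hence $aX\gtrsim b\delta$.

If instead $a>1/2$, then $L^{-3}\lesssim2\gamma b\le M\le9\gamma/8$. Lemma~\ref{lem:state} and \eqref{eq:scales} give $Y\gtrsim\min(L^{-3},\delta)=\delta$. In both cases $G\gtrsim\delta\bar\epsilon\bar b$.

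By (e), $\bar\epsilon\bar b^2\gtrsim d^{-2}L^{-6}\ge d^{-2.6}$, which gives the bound on $\xi$. The last claim now follows from \eqref{eq:update}.
\end{proof}

\begin{lemma}[Invariance]\label{lem:invariance}
If Induction~\ref{ind:region} holds at the current time, then (a)--(d) hold after the next step.
\end{lemma}

\begin{proof}
Part (d) follows from \eqref{eq:progress}. One step changes $p$ and $r$ by $o(\sigma)$. For each remaining part, it therefore suffices to show that the step points inward near the boundary.

(a) Suppose $p\le3$. Then $a\lesssim1/L$, so $H<1/4$ and $c_0=V_0\le0$. Thus $c_1\ge G/50$, which dominates $\xi$, and $p$ increases.

(b) Suppose $p-r\le\log\frac53-\sigma$. Then $a/b\le e^{p-r+2\zeta}\le5/3$. Lemma~\ref{lem:state} and the inequality $V_1-V_0\ge V_1+V_0$ give $c_1-c_0\ge G/50$. So $p-r$ increases.

(c) Suppose $\bar a\ge5/8+\sigma$. Then $H\ge a\ge5/8+\sigma/2$, and Lemmas~\ref{lem:var} and \ref{lem:state} give $c_1\le a(X-Yb\sigma)$. By \eqref{eq:scales} and Lemma~\ref{lem:progress},
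\[
X\le\beta de^{1-5\beta/8}\lesssim\delta d^{-1/2}\log d,\qquad
Yb\sigma\gtrsim\delta L^{-3}\sigma\ge\delta d^{-0.3}/\log d .
\]
Hence $c_1\le0$, and $p^+-p\le\eta\xi$. The function $\log\bar a$ is concave in $(p,r)$, with gradient $(1-\bar a,-\bar b)$. Its increment is therefore at most
\[
(1-\bar a+\bar b)(p^+-p)-2\bar b(m^+-m)\le2\eta\xi-c\eta\delta\bar\epsilon\bar b^2<0 .\qedhere
\]
\end{proof}

Let $t_2$ be the first time after $t_1$ at which $e^m\ge L\log d$. Part (e) is automatic up to $t_2$, so Induction~\ref{ind:region} holds on $[t_1,t_2]$.

\begin{lemma}[End of Stage 2.2]\label{lem:22}
We have $t_2\le t_*$ and $\sum_{t_1\le t<t_2}\eta\Gamma(t)\le L^6$.
\end{lemma}

\begin{proof}
During this stage $L\lesssim\Lambda\lesssim L\log d$, $\bar\epsilon\gtrsim\sigma$ and $\bar b\gtrsim L^{-3}$. The total increase of $m$ is $O(\log d)$. By \eqref{eq:progress}, $t_2-t_1\lesssim L^3\log^2d/\delta=o(t_*)$. So the stage ends before $t_*$, and $\zeta\le L^{-2}$ throughout it.

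Lemmas~\ref{lem:var} and \ref{lem:state}, together with $a\ge b$, give
\begin{equation}\label{eq:XY}
|c_k|\le2(X+Y),\qquad X+Y\lesssim(L^3\log d)\,G .
\end{equation}
Since $\Gamma$ contains a maximum over names, we must compare prompts with different names.

Take a typical action sequence $g=(g_1,\dots,g_L)$. Obtain $g'$ by replacing the first action different from $g_1$ by $g_1$. The sequence $g'$ is regular, and the map $g\mapsto g'$ is at most $L|\cG|$-to-one. Compare any prompt with actions $g$ to any prompt with actions $g'$. They share $x_0=x$, but their other variables and their initial states are arbitrary. Use primes for quantities of the second prompt.

The ratios $a'/a$ and $b'/b$ lie in $[e^{-4\zeta},e^{4\zeta}]$. Since $\beta\zeta=o(1)$, the estimate $X\asymp\beta\psi_d(\beta a)$ gives $X\asymp X'$. Let $K$ count the indices $i\ge2$ with $g_i=g_1$. Then
\[
H=\frac{e^p+K}{\Lambda}+O(\zeta),\qquad H'=\frac{e^p+K+1}{\Lambda}+O(\zeta).
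\]
Since $\zeta=o(1/\Lambda)$, we get $0\le H'-H\lesssim1/L$. It follows that $M/2\le M'\le M+1$, so $Y\lesssim Y'$ by Lemma~\ref{lem:state}.

Thus $X+Y\lesssim X'+Y'$. Sum over typical $g$, recalling that all action sequences are equally likely. Then average over the names and the initial state of the second prompt. For every choice of names and initial state in the first prompt, this gives
\[
\E_g\big[(X+Y)\1\{\text{typical}\}\big]\lesssim L\,\E_x[X+Y].
\]
Summing over $k$ and using \eqref{eq:XY} and \eqref{eq:progress}, we obtain
\[
\eta\Gamma\lesssim(L^5\log d)\,\eta\,\E_xG\lesssim(L^5\log d)(m^+-m).
\]
The sum over the stage is $O(L^5\log^2d)$, which is at most $L^6$.
\end{proof}

\subsection{Stage 2.3: Concentration}

\begin{lemma}\label{lem:23}
On $[t_2,T]$, Induction~\ref{ind:region} holds, and
\[
\bar a=\tfrac58+O(\sigma),\qquad \bar b=\tfrac38+O(\sigma),\qquad \Gamma\lesssim\delta\log d .
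\]
At time $T$ we have $e^m\gtrsim d\log^2d$.
\end{lemma}

\begin{proof}
As long as Induction~\ref{ind:region} holds, $m$ increases, so $\bar\epsilon\le Le^{-m}\le\sigma$. Part (b) then gives $\bar a\ge5/8-O(\sigma)$, and part (c) gives the matching upper bound. The estimate of $\bar b$ follows.

Consequently $\beta a=5\beta/8+O(1)$ and $M=9\gamma/8+O(1)$. By \eqref{eq:scales}, $\beta(1-\pi_{x_1})\lesssim\delta$ and $Y\lesssim\delta\log d$. Lemmas~\ref{lem:var} and \ref{lem:state} now give
\[
|c_k|\lesssim a_k\,\delta\log d .
\]
The maxima of the weights $a_k$ over prompts sum to at most $e^{2\zeta}$, so $\Gamma\lesssim\delta\log d$. Also $c_0+c_1=-\sum_{k\ge2}c_k\lesssim\bar\epsilon\delta\log d$. Combining this with \eqref{eq:progress}, $\bar b\asymp1$ and $\bar\epsilon\asymp Le^{-m}$, we get
\[
\eta\delta L\lesssim e^{m^+}-e^m\lesssim\eta\delta L\log d .
\]
The upper bound gives $e^m\lesssim d\log^3d$ up to time $T$. This verifies (e), and Lemma~\ref{lem:invariance} supplies (a)--(d). Since $t_2\le T/2$, the lower bound gives $e^{m(T)}\gtrsim\delta LT\asymp d\log^2d$.
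\end{proof}

\subsection{Non-target Entries Remain Small}

\begin{lemma}\label{lem:close}
Induction~\ref{ind:slow} holds for all $t\le T$.
\end{lemma}

\begin{proof}
It holds initially. Suppose it holds at all times before $t$. Apply Lemmas~\ref{lem:21}, \ref{lem:22} and \ref{lem:23} separately to each $x$, whichever stage that variable has reached. They give
\[
\sum_{t'<t}\eta\Gamma_x(t')\le2L^6+C\delta t\log d .
\]
Insert this in \eqref{eq:slow} and use $d\ge L^{10}$. For $t\le t_*$ we get
\[
\zeta(t)\le7L^{-3}+CL^{-4}\le L^{-2}.
\]
For $t\le T$, using $L\ge\log^6d$, we get
\[
\zeta(t)\le7L^{-3}+CL^{-4}+C\log^3d/L\le\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:update}, the conclusions of Lemma~\ref{lem:23} hold at time $T$ for every variable, and $\zeta\le\sigma^2$.

Take any problem of length $N\le d-1$, with a correct prefix ending in $Z_{\ans,\ell}$ for some $\ell<N$. The variables are distinct. Hence $Z_{\pred,\ell+1}$ has score $p_{x_\ell}\pm\zeta$, the clause $Z_{\ans,\ell}$ has score $r_{x_\ell}\pm\zeta$, and each of the fewer than $2d$ other clauses has score $\pm\zeta$. For the variable $x_\ell$ we have $e^p\ge e^m\gtrsim d\log^2d$. So the other clauses have total weight $O(\sigma^2)$, and the two relevant weights are $\bar a+O(\sigma^2)$ and $\bar b+O(\sigma^2)$. This proves part 2.

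By \eqref{eq:logits}, the logit of $x_{\ell+1}$ exceeds every other variable logit by at least $5\beta/8-O(1)$. The only open gate is that of $g_{\ell+1}$. The logit of $y_{\ell+1}$ is therefore at least
\[
8\gamma\big(\tfrac58-\tfrac14-O(\sigma)\big)\big(\tfrac38-O(\sigma)\big)=\tfrac98\gamma-O(1).
\]
Every other state logit comes from earlier answers, and so is $O(\gamma\sigma^2)$.

Greedy decoding thus produces $Z_{\ans,\ell+1}$, and induction on $\ell$ gives the whole trace. At any temperature in $(0,1]$, \eqref{eq:scales} bounds the error probability of one step by $O(\delta)$. The probability of any error in the trace is $O(d\delta)$, which is at most $d^{1-A}$.
\end{proof}

\section{Limits of Sharpening the Base Model}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
When $Q=0$, the attention output is the mean of the clauses in the context. The response table therefore depends on the problem only through
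\[
\Sigma=\big(x_0,\ x_N,\ y_0,\ \{x_1,\dots,x_{N-1}\},\ \text{the multiset of }g_1,\dots,g_N\big).
\]
Given $\Sigma$, the order of $x_1,\dots,x_{N-1}$ is uniform and independent of the decoder's output. A correct trace determines this order. This proves part 1.

For part 2, write each element of the commutator subgroup $\cG'$ as a product of commutators, and spell this product out as a word in $\cG$. Each such word can also be rearranged to have product equal to the identity. Let $v$ be the concatenation of these words, and let $k$ be its length. Then every element of $\cG'$ is the product of some rearrangement of $v$.

Cut the action sequence into $\lfloor N/k\rfloor$ consecutive blocks of length $k$ and a remainder. Call a block \emph{good} if it is a rearrangement of $v$, and let $J$ be the number of good blocks. Condition on $\Sigma$, on the multiset of each block, and on the remainder. The blocks are then independently and uniformly ordered, and $y_N$ is independent of the decoder's output.

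Each block acts on the law of the state by a doubly stochastic matrix. For a good block, all entries of this matrix are at least $1/k!$, because $\cG'$ is transitive. A good block therefore multiplies the total variation distance to the uniform law by at most $1-1/k!$. The other blocks and the remainder do not increase it. So any guess is correct with conditional probability at most $1/n+(1-1/k!)^J$.

The blocks are good independently, each with probability at least $|\cG|^{-k}$. Hence
\[
\E\,(1-1/k!)^J\le\Big(1-\frac{1}{|\cG|^k\,k!}\Big)^{\lfloor N/k\rfloor}\le Ce^{-cN}.\qedhere
\]
\end{proof}

\end{document}
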